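# Where Does Active Fine-Tuning Spend Its Demonstrations?

Claude

*Autonomous unpublished manuscript*

## Abstract

Active multi-task fine-tuning (AMF) requests, at each round, the demonstration that is most informative about the expert along the target tasks. Existing guarantees show that the learned policy converges, but not *which tasks are requested*. We determine this for Gaussian process policies. With the Gaussian kernel, AMF's task frequencies converge to the target distribution, which is what passive sampling produces. This holds in every bounded MDP outside a sparse set of budgets, and for all budgets when the target occupancy has a bounded density. With finitely many tasks, AMF is asymptotically a counting rule that tops up the least demonstrated tasks. With a Matérn-$\nu$ kernel, this rule weights a task by $2\nu/(2\nu+d)$, where $d$ is the dimension of the states it visits. AMF therefore moves effort *away* from the hardest tasks, and can need up to $1+d/(2\nu)$ times as many demonstrations as uniform sampling. On a continuum of tasks it can still beat passive sampling by an arbitrarily large factor, while making only a vanishing fraction of its requests away from the target.

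## 1 Introduction

Demonstrations are the expensive part of adapting a pre-trained robot policy. When the policy must serve many tasks, Bagatella et al. (2025) let the learner decide which task the expert demonstrates next. Their algorithm, AMF, maximizes the expected information gain about the expert's actions along the target tasks. They show that it approaches the expert's return under regularity assumptions.

Consider a robot that must learn to press a button and to fold a towel. The first task visits a handful of states, and the second a high-dimensional set. One would hope that an information criterion notices this and asks mostly for towels. The experiments of Bagatella et al. hint at something simpler. After balanced pre-training, AMF performs much like uniform sampling. After skewed pre-training, it performs like a baseline that evens out the demonstration counts. This leads to our question: *how does AMF divide its budget among tasks, and does the division respond to their difficulty?*

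We answer it for Gaussian process (GP) policies. Our contributions are:

- For the Gaussian kernel, we prove that AMF's task frequencies converge to the target distribution. The task set may be a continuum, and we need no smoothness of the dynamics, coverage or submodularity.
- For finite task sets, we identify the limiting allocation after any amount of pre-training, for Gaussian and Matérn kernels.
- We show that AMF with a Matérn kernel under-samples high-dimensional tasks, and we find the largest possible loss against uniform sampling.
- We exhibit a setting in which AMF gains an arbitrarily large factor although its frequencies converge to the passive ones.

## 2 Related Work

**Information-Based Selection.** For one-step trajectories, AMF is the mean marginal information gain rule of MacKay (1992), also studied by Hübotter et al. (2024). Its objective, the average log predictive variance, appears in classical design (Dette & O'Brien, 1999). Bagatella et al. (2025) extend the rule to trajectories. They bound the return gap by $O(\gamma_{Hn})/\sqrt n$, where $\gamma$ is the maximal information gain, assuming diminishing gains and a positive minimal visitation probability. Bect et al. (2019) prove consistency of myopic GP designs. Mussmann (2026) bounds greedy variance minimization within a leverage-dependent factor of the optimum; our Lemma A.2 is the analogue for AMF. None of these results identifies where the samples go.

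**Limiting Designs.** Wynn (1970) showed that greedy D-optimal designs converge in finite-dimensional regression. For polynomials of growing degree, D-optimal designs converge to the equilibrium measure of the domain (Bloom et al., 2011, building on Berman et al., 2011). We borrow from this line the idea of identifying a limit by perturbing with a weight. Our design is greedy and consists of random trajectories, and its limit is the target distribution. We know of no earlier limit law for this criterion in a nonparametric model.

**Christoffel Functions.** A posterior precision is a regularized Christoffel function. Pauwels et al. (2018) give its asymptotics for Sobolev kernels and full-dimensional densities, and Lemma B.2 extends the Matérn case to submanifolds. They conjecture that their formula fails for the Gaussian kernel, and our main proof uses no such formula. Localizing an extremal function by a multiplier is a classical device for polynomials (Totik, 2000). The eigenvalue count in Lemma D.2 is of the type found by Widom (1964).

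## 3 Background

### 3.1 Multi-Task Demonstrations

States and tasks lie in bounded sets $\mathcal S\subset\mathbb R^{N_{\mathcal S}}$ and $\mathcal C\subset\mathbb R^{N_{\mathcal C}}$. We write $x=(s,c)\in\mathcal X=\mathcal S\times\mathcal C\subset\mathbb R^D$. A request for task $c$ returns a fresh $H$-step expert trajectory. The MDP and the expert are fixed. They enter only through the law of the visited states, which is arbitrary unless stated otherwise.

The *occupancy* $\bar\mu_c$ is the law of $(s_t,c)$ at a uniformly random step $t$. For a target task distribution $\mu$, put $\bar\mu=\int\bar\mu_c\,\mu(dc)$. *Passive sampling* draws tasks independently from $\mu$.

### 3.2 Active Policy Fine-Tuning

The learner models the expert by a GP with kernel $k$, where $k(x,x)=1$. Its noise variance $\rho^2(x)$ is bounded above and away from zero. A *design* is a finite measure on $\mathcal X$. A demonstration of task $c$ contributes the design
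$$\xi^c=\sum_{t<H}\rho^{-2}(s_t,c)\,\delta_{(s_t,c)},$$
whose mass $|\xi^c|$ is at most a constant $h$. Let $p_c=\mathbb E\xi^c$, and let $p_w=\int p_c\,w(dc)$ for a task distribution $w$.

Write $\sigma_\eta^2(x)$ for the posterior variance under a design $\eta$, and set
$$\Phi(\eta)=-\int\log\sigma_\eta^2\,d\bar\mu .$$
Adding $\xi$ yields information $\frac12\log(\sigma^2_\eta(x)/\sigma^2_{\eta+\xi}(x))$ about the action at $x$. Starting from the pre-training design $\eta_0$, AMF therefore chooses
$$c_{n+1}\in\arg\max_{c\in\mathcal C}\ \mathbb E\big[\Phi(\eta_n+\xi^c)-\Phi(\eta_n)\big],\qquad \eta_{n+1}=\eta_n+\xi^{c_{n+1}}. \tag{1}$$

There are two readings of (1). In the *open-loop* reading, which Bagatella et al. analyze, the expectation also runs over past trajectories, so the tasks are deterministic. In the *closed-loop* reading it is conditional on them. All our results hold for both. We assume that the maximum is attained and that ties are broken by a fixed rule.

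**Modeling assumptions.** We use the Gaussian kernel $e^{-|x-y|^2/2}$ and the Matérn-$\nu$ kernel, which has spectral density $A(\kappa^2+|\omega|^2)^{-\nu-D/2}$. Other length scales amount to rescaling coordinates. Independent action coordinates with a common kernel only multiply the criterion by a constant.

## 4 Limiting Allocations

A heuristic suggests the answer. Suppose that $t_c$ demonstrations of task $c$ leave variance $A_ct_c^{-\beta_c}$ on that task. The logarithm in $\Phi$ turns the difficulty $A_c$ into an additive constant. What remains is $\sum_c\mu(c)\beta_c\log t_c$, which is maximized by $t_c\propto\mu(c)\beta_c$.

This argument ignores myopia, randomness and transfer between tasks. On a continuum it does not apply at all, since no task need be requested twice.

### 4.1 Arbitrary Task Spaces

Let $w_n$ be the empirical distribution of $c_1,\dots,c_n$, and let $W$ be the 1-Wasserstein distance. The following summarizes Theorem A.6.

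**Informal Theorem 4.1** (AMF samples from the target). *With the Gaussian kernel, in every MDP and for every $\mu$,*
$$\frac1{\log N}\sum_{n\le N}\frac{\mathbb E\,W(w_n,\mu)^2}{n}\longrightarrow0 .$$
*If $\bar\mu$ has a bounded density, then $\mathbb E\,W(w_n,\mu)^2\to0$. In that case no selection rule exceeds AMF's value of $\mathbb E\Phi(\eta_n)$ by more than $o(1)$.*

The first statement gives convergence outside a set of budgets of logarithmic density zero. The density condition holds when $\mu$, the initial distribution and the transitions have bounded densities. For $H=1$, the theorem says that MacKay's design converges to the test distribution.

### 4.2 Finite Task Sets

Now let pre-training contain $m_c$ demonstrations of task $c$, and let $N$ count all demonstrations, including these. The following summarizes Theorem B.5.

**Informal Theorem 4.2** (AMF is a counting rule). *Let $\mathcal C$ be finite, with $\mu(c)>0$ for all $c$. For regular occupancies, the final number of demonstrations of task $c$ is*
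$$t_c=\max\{m_c,\ \lambda\,\mu(c)\,\beta_c\}+o(N),$$
*where $\lambda$ is set by the budget. For the Gaussian kernel $\beta_c=1$. For the Matérn kernel*
$$\beta_c=\int\frac{2\nu}{2\nu+d(x)}\,\bar\mu_c(dx),$$
*where $d(x)$ is the local dimension of the occupancy.*

The limit does not depend on noise levels, length scales, or the similarity between tasks.

## 5 Consequences

### 5.1 Does AMF improve on rebalancing?

Not asymptotically, for finitely many tasks and the Gaussian kernel. The allocation in Theorem 4.2 is then the result of always requesting the task with the smallest $t_c/\mu(c)$. By the last part of Theorem B.5, the posterior variances of the two rules have ratio tending to one. If pre-training is balanced or negligible, the same holds for AMF and passive sampling.

### 5.2 Does AMF focus on the hard tasks?

With a Matérn kernel it does the opposite. Take $K$ equally weighted tasks, a common initial state and no pre-training. The first action sends tasks $1,\dots,K-1$ to a resting state. It sends task $K$ into a $d$-dimensional cube, where the state is redrawn uniformly at each step. (This routing is exact when the action noise is bounded.)

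Variances decay like $1/N$ outside the cube and like $N^{-2\nu/(2\nu+d)}$ inside it, so the cube dominates the error. The weights are $\beta_c=1$ for $c<K$ and
$$\beta_K=\frac1H+\Big(1-\frac1H\Big)\frac{2\nu}{2\nu+d}.$$
AMF gives task $K$ the share $\beta_K/(K-1+\beta_K)$, which is less than $1/K$. To reach the same variance in the cube, it needs
$$\frac{K-1+\beta_K}{K\beta_K}$$
times as many demonstrations as uniform sampling.

For $\nu=3/2$, $d=12$, $K=5$ and $H=50$, the hard task receives 5.1% of the budget instead of 20%, and the factor is 3.9. As $K,H\to\infty$, the factor tends to $1+d/(2\nu)$. With $d=N_{\mathcal S}$ this is the worst case, because every $\beta_c$ lies in $[2\nu/(2\nu+N_{\mathcal S}),1]$.

Myopia is not the cause: the allocation maximizes the limiting objective. The logarithm rewards relative progress, which is cheapest on easy tasks.

### 5.3 Can AMF still be beneficial?

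Yes. On a continuum, equal limiting frequencies do not force equal variances. Let $H=1$, let the tasks be $[-1,1]$, and let $\mu$ be uniform on $[-a,a]$. With the Gaussian kernel, Proposition C.1 shows that AMF's geometric-mean variance is eventually $O(a)$ times that of passive sampling. Yet its share of requests outside any neighborhood of $[-a,a]$ tends to zero.

## 6 Discussion

Up to a vanishing fraction of the budget, AMF follows a simple counting law. With the Gaussian kernel the law ignores the difficulty of a task, and with the Matérn kernel it counts dimension against a task. Rebalancing is thus a natural baseline for information-based task selection.

Our results have limits. They are asymptotic, and our rate for the Gaussian kernel is only logarithmic, so they do not exclude gains at small budgets. They concern allocations and posterior variances rather than returns. They assume the exact criterion (1), without importance weights or neural approximations. We do not know whether the exceptional budgets in Theorem 4.1 can occur, and we do not treat Matérn kernels on a continuum of tasks.

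## A Limiting frequencies in arbitrary task spaces

The proof has three steps:

- AMF's log-precision is $\log n$ up to $O(\log\log n)$, so its gain per round averages $1/n$.
- Only nearby data are needed to reduce the variance at a point.
- Hence, if AMF neglects a region up to time $T$, its few requests there must have offered a gain well above $1/n$ at an earlier time $n$. This cannot happen often.

Basic facts on posterior variances, and the notation $\|f\|_\eta$ and $f_{\eta,x}$, are collected in Appendix D.

### A.1 Assumptions

**Assumption A.1.** The kernel is Gaussian, and $\eta_0$ is a fixed design.

Constants $C$ depend only on $\mathcal X$, $H$, the noise bounds and $|\eta_0|$. Let $\Delta\ge1$ bound the diameter of $\mathcal C$. Put
$$F_n=\mathbb E\Phi(\eta_n),\quad G_n=F_{n+1}-F_n,\quad E_n=F_n-\log n,\quad v_n=\mathbb E\!\int\sigma^2_{\eta_n}d\bar\mu .$$

### A.2 Proof

**Lemma A.2.** *For either kernel, any possibly random $\eta_0$, and every task distribution $w$, we have $F_n\ge\Phi(np_w)-\log(2+h)$.*

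*Proof.* Let $y_i=\exp(F_i-\Phi(np_w))$, which increases with $i$. AMF gains at least as much as a task drawn from $w$. By $-\log u\ge1-u$, both parts of Lemma D.1 and Jensen's inequality,
$$G_i\ge\frac{\mathbb E\iint f_{\eta_i,x}^2\,dp_w\,\bar\mu(dx)}{1+h}\ge\frac{\mathbb E\int\sigma^2_{\eta_i}/\sigma^2_{np_w}\,d\bar\mu-1}{n(1+h)}\ge\frac{1/y_i-1}{n(1+h)} .$$
So $y_{i+1}-y_i\ge y_iG_i\ge(1-y_n)/(n(1+h))$ for $i<n$. Summing gives $y_n\ge1/(2+h)$. ∎

Take $w=\mu$. Since $p_\mu\ge\bar\mu/C$, Lemma D.2(i) and Jensen's inequality give $F_n\ge\log n-C\log\log n$.

Also $Z=-\log\sigma^2_{\eta_n}(x)$ lies in $[0,B]$, where $B=\log(1+|\eta_0|+hn)$. By convexity, $e^{-Z}\le1-Z/B+e^{-B}$. Thus, for $n\ge3$,
$$-C\log\log n\le E_n\le C,\qquad v_n\le C\frac{\log\log n}{\log n}. \tag{2}$$

For a design $\eta$ and a demonstration $\xi$, define
$$X(\xi,x)=1-\frac{\sigma^2_{\eta+\xi}(x)}{\sigma^2_\eta(x)},\qquad X(\xi)=\int X(\xi,x)\,\bar\mu(dx).$$
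Then $0\le X(\xi)\le\min\{1,\Phi(\eta+\xi)-\Phi(\eta)\}$.

**Lemma A.3** (Localization). *Let $N$ be large and $(\log N)^{-1/2}\le\epsilon\le1$. There is $M\le\exp(C\sqrt{\log N}/\epsilon)$ with the following property. Let $\eta$ be a design, and let $Q$ be a finite measure on pairs $(c,\xi)$ of a task and a demonstration of it. Suppose that $\eta'=\eta+\int\xi\,dQ$ has mass at most $N^3$. Then every 1-Lipschitz $r:\mathcal C\to[\frac12,\frac32]$ satisfies*
$$\int\log r\,d\mu+\Phi(\eta')-\Phi(\eta)\le\log\Big(M+\int r(c)X(\xi)\,dQ\Big)+C\epsilon+C\int\sigma_\eta^2\,d\bar\mu .$$

*Proof.* Fix $x$, with task coordinate $c_x$, and let $f=f_{\eta,x}$. We first cut $f$ down to a neighborhood of $x$.

Let $U$ be uniform on $[-\sqrt D/\epsilon,\sqrt D/\epsilon]^D$, and put $q(y)=\mathbb Ee^{iU\cdot(y-x)}$. This is a product of sinc functions, so
$$q(x)=1,\qquad |q|\le1,\qquad |y-x|\,|q(y)|\le\epsilon .$$

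The spectral density $S$ of the kernel is the standard normal density. Let $f_0$ keep the frequencies $|\omega|\le R=C\sqrt{\log N}$ of $f$. Since $\|f\|\le1$, Cauchy–Schwarz gives
$$\|f-f_0\|_\infty\le\Big(\int_{|\omega|>R}S\Big)^{1/2}\le N^{-2}.$$
For $|\omega|\le R$ we have $S(\omega)/S(\omega+U)\le M_0:=\exp(RD/\epsilon+D^2/2\epsilon^2)$. The function $qf_0$ is an average of frequency shifts of $f_0$, so $\|qf_0\|^2\le M_0$.

Use $qf_0$ as a test function for $\eta'$ in (8), and put $Y=\iint q^2f^2\,d\xi\,dQ$. As $\int f^2d\eta\le1$,
$$\frac{\sigma_\eta(x)}{\sigma_{\eta'}(x)}\le(M_0+1+Y)^{1/2}+2N^{-2}(1+|\eta'|)^{1/2}.$$
The last term is at most 1. Squaring gives
$$\frac{\sigma^2_\eta(x)}{\sigma^2_{\eta'}(x)}\le(1+\epsilon)\,(M_0+2+1/\epsilon+Y). \tag{3}$$

Next we bound $Y$ by one-step gains. For $y=(s,c)$ we have $r(c_x)q(y)^2\le r(c)+\epsilon\le(1+2\epsilon)r(c)$. Hence, for a demonstration $\xi$ of task $c$,
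$$\xi':=\frac{r(c_x)}{(1+2\epsilon)\,r(c)}\,q^2\xi\ \le\ \xi .$$
Since $\xi'\le3q^2\xi$ and $\sigma_\eta$ is 1-Lipschitz,
$$\int\sigma^2_\eta\,d\xi'\le\ell(x):=3h(\sigma_\eta(x)+\epsilon)^2 .$$
Monotonicity and Lemma D.1 give $X(\xi,x)\ge\int f^2d\xi'/(1+\ell(x))$. Insert this in (3), and put $M=\frac32(M_0+2+1/\epsilon)$:
$$r(c_x)\frac{\sigma^2_\eta(x)}{\sigma^2_{\eta'}(x)}\le(1+\epsilon)(1+2\epsilon)(1+\ell(x))\Big(M+\int r(c)X(\xi,x)\,dQ\Big).$$
Take logarithms, integrate over $\bar\mu$, and apply Jensen's inequality to the last factor. ∎

**Lemma A.4.** *For $N$ and $\epsilon$ as above, there is an integer $2\le L\le\exp(C\sqrt{\log N}/\epsilon)$ such that, whenever $n\ge1$ and $Ln\le T\le N^2$,*
$$\frac{\mathbb E\,W(w_T,\mu)^2}{4\Delta^2}\le(nG_n-1)+(E_n-E_T)+C\epsilon+Cv_n .$$

*Proof.* Write $W=W(w_T,\mu)$. By Kantorovich duality there is a 1-Lipschitz $\phi$ with $\int\phi\,dw_T=0$ and $\int\phi\,d\mu=W$. It satisfies $|\phi|\le\Delta$.

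The weight $r=1+W\phi/(2\Delta^2)$ is admissible in Lemma A.3. Since $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$,
$$\sum_{i\le T}r(c_i)=T,\qquad\int\log r\,d\mu\ge\frac{W^2}{4\Delta^2}.$$
Apply Lemma A.3 pathwise, with $\eta=\eta_n$ and with $Q$ the counting measure on the demonstrations $(c_i,\xi_i)$, $n<i\le T$. Then $\eta'=\eta_T$. It remains to bound $\sum_ir(c_i)X_i$, where $X_i=X(\xi_i)$.

In the open-loop reading, $r$ and the tasks are deterministic. The choice of $c_{n+1}$ gives $\mathbb EX_i\le G_n$, so the sum has mean at most $TG_n$.

In the closed-loop reading, let $\Gamma_n$ be the maximum in (1), so that $\mathbb E\Gamma_n=G_n$. The conditional mean $\bar X_i$ of $X_i$, given the rounds before $i$, is at most $\Gamma_n$. Partition $\mathcal C$ into $K_\epsilon\le C\epsilon^{-D}$ cells of diameter at most $\epsilon$. Let $S_j$ be the sum of $X_i-\bar X_i$ over the rounds with $c_i$ in cell $j$. Replacing $r$ by its supremum on each cell gives
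$$\sum_ir(c_i)X_i\le(1+\epsilon)T\Gamma_n+\tfrac32\sum_j|S_j| .$$
Each $S_j$ is a sum of martingale differences, and $X_i\in[0,1]$, so $\sum_j\mathbb ES_j^2\le TG_n$. The last term therefore has mean at most $\frac32\sqrt{K_\epsilon TG_n}\le\epsilon TG_n+K_\epsilon/\epsilon$.

Put $M'=M+K_\epsilon/\epsilon$. In both readings, Jensen's inequality gives
$$\frac{\mathbb EW^2}{4\Delta^2}+F_T-F_n\le\log(M'+TG_n)+C\epsilon+Cv_n .$$
With $L=\lceil M'/\epsilon\rceil$, we have $M'+TG_n\le(T/n)(\epsilon+nG_n)$. Now use $\log u\le u-1$. ∎

Define $\Psi(t)=\sup_w\Phi(tp_w)-\log t$, which is non-increasing in $t$.

**Lemma A.5.** *Suppose that $\bar\mu$ has a bounded density on $\mathbb R^D$. Then $\Psi(t)-\Psi(Lt)\to0$ whenever $1\le L\le t^{o(1)}$. Every selection rule has $E_n\le\Psi(n)+o(1)$, and AMF has $E_n=\Psi(n)+o(1)$.*

*Proof.* Replacing $w$ by $(1-a)w+a\mu$ lowers $\Phi(tp_w)$ by at most $-\log(1-a)$. Lemma D.2(iii) applies uniformly to these mixtures. Letting $a\to0$ proves the first claim.

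For any rule, concavity gives $F_n\le\Phi(\eta_0+np_{\mathbb Ew_n})$. Since $\|f\|^2_{\eta_0}\le(1+|\eta_0|)\|f\|^2$, we get
$$E_n\le\Psi\big(n/(1+|\eta_0|)\big)=\Psi(n)+o(1).$$

For AMF, fix $\epsilon$ and apply Lemma A.3 with $N=n$, $\eta=\eta_n$ and $r=1$. Put $L=M/\epsilon=n^{o(1)}$, and let $Q$ be $Ln$ times the law of $(c,\xi^c)$ for $c\sim w$. Take expectations and then the supremum over $w$:
$$\Psi(Ln)-E_n\le nG_n-1+C\epsilon+Cv_n .$$
As $\epsilon$ is arbitrary, $\delta_n=\Psi(n)-E_n$ satisfies $nG_n-1\ge\delta_n-o(1)$. Also $\delta_{n+1}\le\delta_n-G_n+1/n$. Hence $n\delta_{n+1}\le(n-1)\delta_n+o(1)$, and so $\limsup\delta_n\le0$. ∎

**Theorem A.6.** *Let Assumption A.1 hold.*

*(a) For all large $N$,*
$$\frac1{\log N}\sum_{T\le N}\frac{\mathbb E\,W(w_T,\mu)^2}{T}\le C\,\frac{(\log\log N)^{1/2}}{(\log N)^{1/4}} .$$

*(b) If $\bar\mu$ has a bounded density, then $\mathbb E\,W(w_T,\mu)^2\to0$, and AMF maximizes $\mathbb E\Phi(\eta_T)$ among all selection rules up to $o(1)$.*

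*Proof.* (a) Take $\epsilon=(\log\log N)^{1/2}(\log N)^{-1/4}$. Sum Lemma A.4 over $L\le T<L(N+1)$, with weight $1/T$ and $n=\lfloor T/L\rfloor$. Each $n\le N$ receives total weight between $1/(n+1)$ and $1/n$. By (2), the terms contribute as follows:

- The terms $nG_n-1$ give at most $F_{N+1}-F_1-\log N+C\le C$.
- The terms $E_n-E_T$ give $\sum_{n\le N}E_n/n-\sum_TE_T/T+O(\log\log N)$. Indices in $[L,N]$ cancel, leaving $O(\log L\cdot\log\log N)$.
- The remaining terms give $O(\epsilon\log N+(\log\log N)^2)$.

The budgets $T<L$ add $O(\log L)$. All these quantities are $O(\epsilon\log N)$.

(b) Fix $\epsilon$ and take $N=T$, so that $L=T^{o(1)}$. Average Lemma A.4 over $n\in[T/2L,T/L]$ with weights $1/n$. By Lemma A.5, $E_n-E_T\to0$ uniformly over $n\in[T/2L,T]$. The sum of $G_n-1/n$ telescopes to a difference of two such values of $E$, up to $o(1)$. Hence $\limsup\mathbb EW^2\le C\epsilon$, and $\epsilon$ is arbitrary. Optimality is part of Lemma A.5. ∎

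## B Limiting counts for finite task sets

**Assumption B.1.** The set $\mathcal C$ has $K$ elements, each with $\mu(c)>0$, and one of the following holds.

- **(G)** The kernel is Gaussian. We set $\beta(x)=1$.
- **(M)** The kernel is Matérn-$\nu$. Near $\bar\mu$-almost every $x=(s,c)$, the measure $p_c$ is a sum of two measures. One has a continuous positive density on a smooth $d(x)$-dimensional submanifold through $x$, which is an atom if $d(x)=0$. The other gives mass $o(r^{d(x)})$ to the ball of radius $r$ around $x$. We set $\beta(x)=2\nu/(2\nu+d(x))$.

Put $\beta_c=\int\beta\,d\bar\mu_c$, $b_c=\mu(c)\beta_c$ and $\varphi(z)=\sum_cb_c\log z_c$.

Realize the demonstrations of each task as an i.i.d. stack, read from the top. For counts $\mathbf t=(t_c)$, let $\eta[\mathbf t]$ be the design formed by the first $t_c$ entries of each stack. Let $\bar\eta[\mathbf t]=\sum_ct_cp_c$.

**Lemma B.2.** *Under (M), for almost every $x=(s,c)$ there is $C_x\in(0,\infty)$ such that*
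$$\sigma^2_{\bar\eta[Nz]}(x)\sim C_x(Nz_c)^{-\beta(x)}\qquad\text{for every }z\in(0,\infty)^K .$$

*Proof.* Let $d=d(x)$, and let $\lambda$ be the density of $\bar\eta[z]$ at $x$, which is proportional to $z_c$. The other tasks lie at positive distance from $x$. If $d=0$, the atom gives $\sigma^2\le1/(N\lambda)$, and bump functions of small support in (8) give the matching lower bound.

Let $d\ge1$. Choose coordinates with $x=0$ and tangent space $\mathbb R^d\times\{0\}$, and split frequencies as $\omega=(\zeta,\omega')$. Put $r=N^{-1/(2\nu+d)}$, $\lambda'=(2\pi)^d\lambda$ and
$$S_r(\omega)=A(\kappa^2r^2+|\omega|^2)^{-\nu-D/2},\qquad\Sigma(\zeta)=\int S_0\,d\omega'=A'|\zeta|^{-2\nu-d}.$$
We show that $r^{-2\nu}\sigma^2$ tends to
$$V=\int\frac{\Sigma}{1+\lambda'\Sigma}\,d\zeta,$$
which is a constant times $\lambda^{-2\nu/(2\nu+d)}$.

*Lower bound.* Let $F(y)=\int e^{i\omega\cdot y}\hat F(\omega)\,d\omega$, where $\hat F$ is real, even, smooth and compactly supported in $\{\zeta\ne0\}$. Use $f=r^{2\nu}F(\cdot/r)$ in the second formula of (8). Since $F$ is a Schwartz function, $r^{-d}\int F(\cdot/r)^2\,d\bar\eta[z]$ tends to $\lambda$ times the integral of $F^2$ over the tangent space. By Plancherel's theorem,
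$$\liminf r^{-2\nu}\sigma^2\ge2\int\hat F-\int\frac{\hat F^2}{S_0}-\lambda'\int\Big(\int\hat F\,d\omega'\Big)^2d\zeta .$$
Let $\hat F$ increase to $S_0/(1+\lambda'\Sigma)$. By monotone convergence, the right side tends to $V$.

*Upper bound.* Let $\chi:\mathbb R^d\to\mathbb R^D$ be a smooth map with bounded derivatives that parametrizes the submanifold on a small ball $|u|<\delta$. Choose it with $\chi(0)=0$ and $d\chi(0)u=(u,0)$.

Let $G(\zeta)=\int g(u)e^{i\zeta\cdot u}du$ be real, even, smooth, compactly supported and equal to 1 near the origin. In the third formula of (8), use the estimator that gives weight $g(u)\,du$ to the point $\chi(ru)$, for $|u|<\delta/r$.

Its noise term is at most $r^{2\nu}(\lambda^{-1}\int g^2+o(1))$. The truncation changes its bias by less than any power of $r$. So the squared bias is $r^{2\nu}(\int|e_r|^2S_r\,d\omega+o(1))$, where
$$e_r(\omega)=1-\int g(u)\,e^{i\omega\cdot\chi(ru)/r}\,du\ \longrightarrow\ 1-G(\zeta).$$

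We have $\int g=1$, and all higher moments of $g$ vanish. Taylor's theorem in $u$ therefore gives $|e_r(\omega)|\le C_j(|\omega|+r)^j$ for every $j\ge0$. Hence $|e_r|^2S_r\le C\min\{1,|\omega|^{-2\nu-D}\}$, and dominated convergence yields
$$\limsup r^{-2\nu}\sigma^2\le\int\big[(1-G)^2\Sigma+G^2/\lambda'\big]d\zeta .$$
Let $G$ approach $\lambda'\Sigma/(1+\lambda'\Sigma)$, modified only near zero and infinity. The right side tends to $V$. ∎

**Lemma B.3** (Scaling). *There is a set $\mathcal N\subset\mathbb N$ such that, for every $z\in(0,\infty)^K$, as $N\to\infty$ in $\mathcal N$,*
$$\log\frac{\sigma^2_{\bar\eta[N\mathbf 1]}(x)}{\sigma^2_{\bar\eta[Nz]}(x)}\longrightarrow\beta(x)\log z_{c_x}\quad\text{in }L^1(\bar\mu).$$
*Under (M), $\mathcal N=\mathbb N$. Under (G), the complement of $\mathcal N$ has logarithmic density zero. Under (G) one can take $\mathcal N=\mathbb N$ if the state marginal of each $\bar\mu_c$ is a sum of atoms and a bounded density.*

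*Proof.* Under (M), use Lemma B.2. The left side is bounded in absolute value by $\max_c|\log z_c|$.

Under (G), $k$ is the product of a state kernel and a positive definite $K\times K$ task matrix. Let $a\in(0,1]$ be the least eigenvalue of this matrix. Then $k$ dominates $a$ times the kernel with independent tasks.

Put $\psi(t,x)=\log(t\,\sigma^2_{tp_{c_x}}(x))$, which increases with $t$. Monotonicity in the kernel and in the design gives, for $c=c_x$,
$$\psi(at_c,x)\le\log\big(t_c\,\sigma^2_{\bar\eta[\mathbf t]}(x)\big)\le\psi(t_c,x).$$
So, with $\bar\psi(t)=\int\psi(t,x)\,d\bar\mu$, it suffices that $\bar\psi(LN)-\bar\psi(N/L)\to0$ for every constant $L$.

Lemma D.2(i) gives $\bar\psi(t)\le C\log\log t$. Let
$$D_N=\bar\psi(N\log N)-\bar\psi(N/\log N).$$
In $\sum_{3\le N\le N_1}D_N/N$, each increment of $\bar\psi$ is counted with weight $O(\log\log N_1)$. The sum is therefore $O((\log\log N_1)^2)$. By Markov's inequality, $\mathcal N=\{N:D_N\le(\log N)^{-1/2}\}$ has the required property.

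For the last claim, apply Lemma D.2(iii) in $\mathbb R^{N_{\mathcal S}}$ to the density part of each occupancy. At an atom, $\psi(t,x)$ is increasing and bounded, so it converges. The differences are bounded by $2\log L$, so their integral over the atoms also tends to zero. ∎

Let $\ell_j=h\sup_{y\in\operatorname{supp}\bar\mu}\sigma^2_{\eta[j\mathbf 1]}(y)$. Then $\mathbb E\ell_j\to0$. Indeed, cover the compact support by finitely many small balls centered on it. Each is visited infinitely often, and we can average the observations within it.

**Lemma B.4.** *As $\min_ct_c\to\infty$, the ratio $R=\sigma^2_{\eta[\mathbf t]}(x)/\sigma^2_{\bar\eta[\mathbf t]}(x)$ satisfies $\sup_x\mathbb E|\log R|\to0$.*

*Proof.* Concavity of the precision gives $\mathbb ER^{-1}\le1$. Since $(\log R)^2\le R+R^{-1}-2$, it suffices to show that $\mathbb ER\le1+o(1)$.

Condition on $\eta[j\mathbf 1]$ and work in the inner product of $\|\cdot\|_{\eta[j\mathbf 1]}$. The remaining demonstrations act as independent operators $0\preceq B_i\preceq\ell_jI$. Let $B$ be their sum and $\bar B$ its mean. Let $v$ represent evaluation at $x$, and put $g=(I+\bar B)^{-1}v$ and $e=(B-\bar B)g$. Then $v=(I+B)g-e$, and
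$$\mathbb Ee=0,\qquad\mathbb E\|e\|^2\le\sum_i\mathbb E\|B_ig\|^2\le\ell_j\langle g,\bar Bg\rangle .$$
Expanding the quadratic form,
$$\mathbb E\langle v,(I+B)^{-1}v\rangle\le\langle g,(I+\bar B)g\rangle+\mathbb E\|e\|^2\le(1+\ell_j)\langle v,(I+\bar B)^{-1}v\rangle .$$
The last inner product is at most $\sigma^2_{\bar\eta[\mathbf t-j\mathbf 1]}(x)$. Hence $\mathbb ER\le(1+\mathbb E\ell_j)/(1-j/\min_ct_c)$. Let $j\to\infty$ slowly. ∎

Put $a_N=\Phi(\bar\eta[N\mathbf 1])$. For fixed $\delta>0$, Lemmas B.3 and B.4 and monotonicity on a fine grid show that
$$Z_N:=\sup_{\mathbf t\in[\delta N,2N]^K}\big|\Phi(\eta[\mathbf t])-a_N-\varphi(\mathbf t/N)\big|\quad\text{satisfies}\quad\mathbb EZ_N\to0\text{ along }\mathcal N. \tag{4}$$

**Theorem B.5.** *Let Assumption B.1 hold. Let $\eta_0=\eta[\mathbf m]$, where $\mathbf m$ may depend on $N$, and run AMF for $n=N-\sum_cm_c\ge0$ rounds. Let $t_c(i)$ be the total counts after round $i$. Define $t_c^*=\max\{m_c,\lambda b_c\}$, with $\lambda$ chosen so that $\sum_ct_c^*=N$. Then, as $N\to\infty$ in $\mathcal N$,*
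$$\frac1N\max_c|t_c(n)-t^*_c|\to0\quad\text{in probability.}$$
*Suppose further that $\mathbf t^*/N\to z$, and that another rule has counts $\mathbf t'$ with $\mathbf t'/N\to z'$ in probability, where $z,z'\in(0,\infty)^K$. Then, for $x\sim\bar\mu$, the ratio of AMF's posterior variance to that of the other rule tends to $(z'_{c_x}/z_{c_x})^{\beta(x)}$ in probability.*

*Proof.* Fix $\epsilon\in(0,1)$, and put $i_0=\lceil\epsilon N\rceil$ and $b_*=\min_cb_c$. If $n\le i_0$, then $|t_c(n)-t_c^*|\le i_0$, so assume $n>i_0$.

*Step 1: no task is starved.* Let $\mathcal A$ be the event that $t_c(i_0)\ge\delta N$ for all $c$. Lemma A.2 with uniform $w$ gives $\mathbb E\Phi(\eta_{i_0})\ge a_N-C_\epsilon$.

By monotonicity, $\Phi(\eta_{i_0})\le a_N+Z_N$ always. Outside $\mathcal A$, it is at most $a_N+b_*\log(2\delta)+Z_N$. So we can fix $\delta$ such that $\mathbb P(\mathcal A^c)\le\epsilon$ for large $N$.

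*Step 2: AMF nearly always maximizes $b_c/t_c$.* Work on $\mathcal A$, with $i_0\le i<n$. Let $c$ maximize $b_c/t_c(i)$. Let $\xi'_1,\dots,\xi'_s$ be the next entries of its stack, where $s=\lceil\gamma N\rceil$ and $0<\gamma<1$.

Put $\ell=\ell_{\lceil\delta N\rceil}$. By (4) and the two parts of Lemma D.1,
$$\frac{sb_c}{t_c(i)+s}-2Z_N\le\Phi\Big(\eta_i+\sum_j\xi'_j\Big)-\Phi(\eta_i)\le(1+\ell)\sum_j\big[\Phi(\eta_i+\xi'_j)-\Phi(\eta_i)\big].$$
The first fraction is at most 1, so the last sum is at least $sb_c/(t_c(i)+s)-2Z_N-\ell$.

Each $\xi_j'$ is a fresh demonstration of $c$. Both $\mathcal A$ and $c$ are known to AMF when it selects $c_{i+1}$. Therefore
$$\mathbb E\,1_{\mathcal A}\big[\Phi(\eta_{i+1})-\Phi(\eta_i)\big]\ge\mathbb E\,1_{\mathcal A}\max_c\frac{b_c}{t_c(i)}-\frac{s}{\delta^2N^2}-\frac{\mathbb E(2Z_N+\ell)}{s}. \tag{5}$$
On the other hand, (4) and $\log(1+1/t)\le1/t$ give, on $\mathcal A$,
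$$\Phi(\eta_n)-\Phi(\eta_{i_0})\le2Z_N+\sum_{i=i_0}^{n-1}\frac{b_{c_{i+1}}}{t_{c_{i+1}}(i)}. \tag{6}$$
Sum (5) over $i$ and compare with (6). Letting $N\to\infty$ and then $\gamma\to0$,
$$\mathbb E\,1_{\mathcal A}\sum_{i=i_0}^{n-1}\Big[\max_c\frac{b_c}{t_c(i)}-\frac{b_{c_{i+1}}}{t_{c_{i+1}}(i)}\Big]\longrightarrow0 . \tag{7}$$

*Step 3: the counts converge.* Suppose that $t_c(n)>t^*_c+3\epsilon N$ for some $c$. Then some $c'$ has $m_{c'}\le t_{c'}(n)<t^*_{c'}$. Thus $t^*_{c'}=\lambda b_{c'}$, and the maximum in (7) is always at least $1/\lambda$.

For large $N$, the last $i_0$ selections of $c$ occur after round $i_0$. At each of them $t_c(i)\ge\lambda b_c+\epsilon N$, so the summand in (7) is at least $\epsilon/\lambda\ge\epsilon b_*/N$. All summands are nonnegative, so the sum is at least $\epsilon^2b_*$.

By (7), this happens on $\mathcal A$ with vanishing probability. The differences $t_c(n)-t_c^*$ sum to zero, so $\max_c|t_c(n)-t^*_c|\le3K\epsilon N$ with probability at least $1-\epsilon-o(1)$.

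For the variances, sandwich the random counts between deterministic ones, and apply Lemmas B.3 and B.4. ∎

## C A large gain from few off-target demonstrations

**Proposition C.1.** *Take the Gaussian kernel, a single state, $H=\rho=1$, $\eta_0=0$ and $\mathcal C=[-1,1]$. Let $\mu$ be uniform on $[-a,a]$, with $a\le\frac12$. Let $\eta_n^{\rm pas}$ be the passive design. Then AMF has $w_n\to\mu$, and for an absolute constant $C$,*
$$\liminf_n\big[\Phi(\eta_n)-\mathbb E\Phi(\eta^{\rm pas}_n)\big]\ge\log(1/a)-C .$$

*Proof.* The convergence is Theorem A.6(b), with $D=1$. Put $J=\log n/\log\log n$. Concavity and Lemma D.2(ii) on $[-a,a]$ give, for large $n$,
$$\mathbb E\Phi(\eta_n^{\rm pas})\le\Phi(n\mu)\le\log(n/J)+C .$$

Let $w$ be the equal mixture of $\mu$ and the uniform law on $[-1,1]$. Put $j=\lceil2J\rceil$ and
$$\lambda_j(x)=\min\Big\{\int P^2dw:\ \deg P<j,\ P(x)=1\Big\}\le1 .$$
Suppose that $f=e^{-y^2/2}P(y)$ has $\|f\|_{nw}\le1$, and let $P_j$ be the Taylor polynomial of $P$ of degree less than $j$. The orthonormal basis in Lemma D.2 gives, for large $n$,
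$$|P-P_j|\le\Big(\sum_{i\ge j}\frac1{i!}\Big)^{1/2}\le n^{-1/2}\quad\text{on }[-1,1].$$
So $\|P_j\|_{L^2(w)}\le3n^{-1/2}$ and $|f(x)|\le4(n\lambda_j(x))^{-1/2}$. By (8), $\sigma^{-2}_{nw}\ge n\lambda_j/16$.

Máté et al. (1991) prove that $j\lambda_j(x)\to\pi\sqrt{1-x^2}\,w'(x)$ almost everywhere, for any measure $w$ on $[-1,1]$ with $\log w'(x)/\sqrt{1-x^2}$ integrable. On $[-a,a]$ this limit is at least $1/(2a)$.

Since $\int(j\lambda_j)^{-1}dw=1$, the negative parts of $\log(j\lambda_j)$ are uniformly integrable. Fatou's lemma then gives $\Phi(nw)\ge\log(n/J)+\log(1/a)-C$ for large $n$. Lemma A.2 completes the proof. ∎

## D Useful inequalities

Let $\|\cdot\|$ be the norm of the reproducing kernel Hilbert space of $k$. Put $k_x=k(x,\cdot)$ and $\|f\|_\eta^2=\|f\|^2+\int f^2d\eta$. The posterior variance has the standard representations
$$\sigma^2_\eta(x)=\max_{f\ne0}\frac{f(x)^2}{\|f\|^2_\eta}=\max_f\big\{2f(x)-\|f\|_\eta^2\big\}=\min_{u}\Big\{\Big\|k_x-\int k_y\,u(y)\,\eta(dy)\Big\|^2+\int u^2d\eta\Big\}. \tag{8}$$
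They imply the following facts.

- The precision $\sigma_\eta^{-2}(x)$ is concave and increasing in $\eta$, and lies in $[1,1+|\eta|]$.
- The quantity $t\sigma^2_{t\eta}(x)$ increases with $t$.
- The variance increases with the kernel, in the positive semidefinite order.
- We have $|\sigma_\eta(x)-\sigma_\eta(y)|\le\|k_x-k_y\|$, which is at most $|x-y|$ for the Gaussian kernel.

Let $f_{\eta,x}$ be the maximizer in the first formula, normalized by $\|f_{\eta,x}\|_\eta=1$ and $f_{\eta,x}(x)=\sigma_\eta(x)$.

**Lemma D.1.** *For any designs $\eta,\xi$ and $f=f_{\eta,x}$,*
$$\frac{\sigma^2_\eta(x)}{\sigma^2_{\eta+\xi}(x)}\le1+\int f^2d\xi,\qquad1-\frac{\sigma^2_{\eta+\xi}(x)}{\sigma^2_\eta(x)}\ge\frac{\int f^2d\xi}{1+\int\sigma_\eta^2\,d\xi}.$$

*Proof.* For the first inequality, use $f$ as a test function in (8). For the second, work in the inner product of $\|\cdot\|_\eta$. The form $g\mapsto\int g^2d\xi$ is given by an operator $B\succeq0$ with trace $\int\sigma^2_\eta\,d\xi$. The left side equals $\langle f,B(I+B)^{-1}f\rangle$, which is at least $\langle f,Bf\rangle/(1+\operatorname{tr}B)$. ∎

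**Lemma D.2.** *Take the Gaussian kernel on $\mathbb R^d$. Let $\eta$ range over designs of uniformly bounded mass on a fixed set of diameter $R$. Let $\bar p\ne0$ be a fixed measure on that set, with density at most $\theta_0$. Put $J=\log t/\log\log t$. As $t\to\infty$, uniformly in $\eta$:*

*(i) $\mathcal D(t):=t\int\sigma^2_{t\eta}\,d\eta\le(1+o(1))J^d/d!$. This part does not require $\bar p$.*

*(ii) $\int\sigma^{-2}_{t\eta}\,d\bar p\le t^{1/2+o(1)}+C_d\,\theta_0R^d|\eta|\,t/J^d$.*

*(iii) If $\eta\ge a\bar p$ for a fixed $a>0$, and $1\le L\le t^{o(1)}$, then $\int\log\big(L\sigma^2_{Lt\eta}/\sigma^2_{t\eta}\big)d\bar p\to0$.*

*Proof.* The functions $e^{-|y|^2/2}y^\alpha/\sqrt{\alpha!}$ form an orthonormal basis. Those with $|\alpha|<j$ span a space $V_j$ of dimension $(1+o(1))j^d/d!$. We use $\lceil\theta J\rceil!=t^{\theta+o(1)}$ and $C^J=t^{o(1)}$. Also,
$$\mathcal D(t)=\sum_i\frac{t\lambda_i}{1+t\lambda_i},$$
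where the $\lambda_i$ are the eigenvalues of the form $\int f^2d\eta$.

(i) The trace of this form on $V_j^\perp$ is at most $|\eta|C^j/j!$. So $\mathcal D(t)\le\dim V_j+t|\eta|C^j/j!$. Take $j=\lceil\theta J\rceil$ and let $\theta\downarrow1$.

(ii) Let $j=\lfloor J/2d\rfloor$. The Legendre reproducing kernel at the origin provides a polynomial $P_1$ of degree less than $j$ with
$$P_1(0)=1,\qquad\int_{-R}^RP_1^2\le CR/j .$$
Its coefficients are at most $C_R^{\,j}$. Put $P(u)=\prod_iP_1(u_i)$. The test function $e^{-|y-x|^2/2}P(y-x)$ has squared norm at most $t^{1/2+o(1)}$. Thus
$$\sigma^{-2}_{t\eta}(x)\le t^{1/2+o(1)}+t\int P(y-x)^2\,\eta(dy).$$
Integrate over $x$.

(iii) Brudnyi & Ganzburg (1973) show that a polynomial $P$, a convex body $B$ and a measurable $E\subset B$ satisfy
$$\sup_B|P|\le(4d|B|/|E|)^{\deg P}\sup_E|P| .$$
Take for $B$ a ball containing the supports, and let $E=\{y\in B:P(y)^2\le2\int P^2d\bar p/|\bar p|\}$. By Markov's inequality, $E$ has volume at least $|\bar p|/(2\theta_0)$.

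The coefficients of a polynomial of degree less than $j$ are at most $C^j\sup_B|P|$. Hence, for $\theta<1$,
$$\|f\|^2\le t^{\theta+o(1)}\int f^2d\eta\qquad\text{on }V_{\lceil\theta J\rceil}.$$
So at least $\dim V_{\lceil\theta J\rceil}$ eigenvalues have $t\lambda_i\to\infty$. Together with (i), this gives $\mathcal D(Lt)-\mathcal D(t)=o(J^d)$.

Put $u=t\sigma^2_{t\eta}$ and $u'=Lt\,\sigma^2_{Lt\eta}\ge u$. By $\log(1+y)\le\sqrt y$, Cauchy–Schwarz and (ii),
$$\Big(\int\log\frac{u'}u\,d\bar p\Big)^2\le\int(u'-u)\,d\bar p\int\frac{d\bar p}u\le\frac{\mathcal D(Lt)-\mathcal D(t)}a\cdot O(J^{-d})\longrightarrow0 .\qquad∎$$
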